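# Tuning-Free Linear Stochastic Approximation without Stability: Matching LSTD in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider solving a linear system from one trajectory of a Markov chain, the problem underlying TD, GTD, GTD2 and TDC. We give a one-pass algorithm that stores a constant number of vectors and selects its own learning rates. The mean matrix only has to be invertible, and the algorithm knows neither its conditioning, nor the mixing time $\tau$, nor the noise level. After $\tilde O(\tau\kappa)$ samples, where $\kappa$ is an explicit condition number, it satisfies a finite-time error bound whose leading term is the asymptotic risk of least-squares TD, including the constant. No estimator has a better worst-case dependence on $\tau$ and $\kappa$, up to logarithms. In contrast, GTD, GTD2 and TDC can need $\Omega(\kappa^2)$ samples under every two time-scale schedule with rates at most one. The proof uses a Lyapunov function that moves from the parameter error to the residual as the learning rate is lowered.

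## 1 Introduction

Policy evaluation with $d$ linear features amounts to solving $\bar A\theta+\bar b=0$ from Markovian observations of $\bar A$ and $\bar b$. Least-squares TD (LSTD) solves the empirical system. It has no learning rate and needs only invertibility [Perdomo et al., 2022], but it stores a $d\times d$ matrix. TD learning stores one vector, but it can diverge off-policy. The two time-scale algorithms GTD, GTD2 and TDC [Sutton et al., 2008, 2009] restore convergence at the price of a second learning rate.

Gupta, Srikant and Ying [2019] proved finite-time bounds for such recursions. From the bounds they derived a heuristic for lowering the learning rates, and they asked whether the time-scale ratio could be adapted as well. Behind this lies a more basic question: can a linear-memory algorithm that tunes itself use its data as well as LSTD does?

Later work gives parts of an answer. Optimal rates in the sample size are known for two time-scale recursions [Kaledin et al., 2020; Haque et al., 2024]. Instance-optimal finite-time bounds are known for averaged and variance-reduced recursions [Mou et al., 2021; Durmus et al., 2022; Li, Lan and Pananjady, 2021]. These results assume a stable mean matrix, and their step sizes or starting times depend on problem constants. For off-policy TDC with independent samples, G. Li et al. [2023] obtain an explicit bound involving high powers of the condition numbers. Ju, Kotsalis and Lan [2022] treat invertible systems with a tuned primal-dual method, without the instance-optimal constant. For on-policy TD(0), Y. Li et al. [2026] obtain parameter-free bounds through regularization, and Lee and Orabona [2026] adapt to curvature when the mixing time is known.

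To our knowledge, no earlier linear-memory method attains the optimal constant with a near-optimal burn-in while dispensing with both stability and tuning. Our contributions are as follows.

- **Finite-Time Performance Bounds:** We introduce a damped primal-dual recursion for any invertible system. Its transient error is halved every $\tilde O(\tau\kappa)$ samples (Theorem 1). If $\sigma$ is the smallest singular value of $\bar A$, then $\kappa\le 4/\sigma^2$ always, and $\kappa\le 4/\sigma$ when the matrix is observed without noise.

- **Adaptive Learning Rate Selection:** Our main result, Theorem 2, removes all problem-dependent inputs and attains the asymptotic risk of LSTD with leading constant one. For policy evaluation the burn-in is $\tilde O(\tau c/(s^2\mu))$, where $\mu$ bounds the feature covariance from below, $c$ is a coverage constant, and $s$ is the smallest singular value of the whitened TD matrix. On-policy, $c=1$ and $s$ is at least one minus the discount factor.

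- **Lower Bounds:** Two elementary examples show that the burn-in $\tau\kappa$ is necessary, and that adapting the two time-scale learning rates of GTD, GTD2 or TDC cannot attain it.

Several ingredients are borrowed: the saddle-point view of gradient TD [Liu et al., 2015], the proximal point method [Rockafellar, 1976], the second-moment damping of same-sample extragradient [Mishchenko et al., 2020; C. J. Li et al., 2022], skipping of correlated samples [Nagaraj et al., 2020], and recentering on a large batch [Frostig et al., 2015]. The new elements are the condition number $\kappa$ and the Lyapunov argument of Section 3. That argument shows that halving the learning rate turns an unobservable error bound into a residual bound, which can be tested on data.

## 2 Model, Notation and Assumptions

We observe $A(X_k)\in\mathbb R^{d\times d}$ and $b(X_k)\in\mathbb R^d$ for $k=1,\dots,n$, in this order, with $n\ge2$ known. The matrices are accessed only through products of $A(X_k)$ and $A(X_k)^\top$ with vectors. In TD learning $A(X_k)$ has rank one, so each product costs $O(d)$.

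- **Assumption 1:** $\{X_k\}$ is a Markov chain with kernel $\mathcal P$, stationary law $\pi$ and arbitrary initial state. For an integer $\tau\ge1$, we have $\sup_x\|\mathcal P^\tau(x,\cdot)-\pi\|_{TV}\le 1/4$. By submultiplicativity,
$$\sup_x\|\mathcal P^j(x,\cdot)-\pi\|_{TV}\le d_j:=2^{-\lfloor j/\tau\rfloor}.$$

- **Assumption 2:** $\|A(x)\|\le1$ for all $x$, and $b$ is bounded.

- **Assumption 3:** $\bar A=\mathbb E_\pi A$ is invertible.

The two time-scale model of Gupta et al. assumes that a diagonal block of $\bar A$ and its Schur complement are Hurwitz. This implies Assumption 3.

We use the following notation.

- Norms are Euclidean or operator norms, and $\|y\|_Q^2=y^\top Qy$. The letter $C$ denotes absolute constants. We set $\ell=\lceil\log_2n\rceil$, so that $d_j\le n^{-8}$ for $j\ge8\tau\ell$.

- The solution is $\theta^*=-\bar A^{-1}\mathbb E_\pi b$, and the noise at the solution is $\xi(x)=A(x)\theta^*+b(x)$. Let $\xi_{\max}=\sup_x\|\xi(x)\|$ and $v=\mathbb E_\pi\|\xi\|^2+\xi_{\max}^2/n^2$.

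- Let $Q_u=\mathbb E_\pi[A^\top A]$, $Q_v=\mathbb E_\pi[AA^\top]$ and $\chi=\|Q_u^{1/2}\bar A^{-1}Q_v^{1/2}\|$. The **condition number** is
$$\kappa=\|Q_u^{1/2}\bar A^{-1}\|^2+\|\bar A^{-1}Q_v^{1/2}\|^2+(1+\chi)\|\bar A^{-1}\|.$$
Since $Q_u,Q_v\preceq I$, we have $1\le\kappa\le4\|\bar A^{-1}\|^2$. If $A(x)$ is constant, then $\kappa\le4\|\bar A^{-1}\|$. For every vector $e$,
$$\|\bar Ae\|\le\|e\|_{Q_u}\le\sqrt\kappa\,\|\bar Ae\|,\qquad \|e\|\le\kappa\|\bar Ae\|.\tag{1}$$

- Errors are measured by $\|L(\theta-\theta^*)\|$ for an arbitrary invertible matrix $L$. Let $\Gamma=\sum_{j\in\mathbb Z}\mathbb E[\xi(X_0)\xi(X_j)^\top]$ for the stationary chain, and define
$$\mathcal E_L=\operatorname{tr}(L\bar A^{-1}\Gamma\bar A^{-\top}L^\top),\qquad F_L=\sup_x\|L\bar A^{-1}\xi(x)\|,\qquad \kappa_L=\|L\bar A^{-1}\|^2\|Q_u^{1/2}L^{-1}\|^2 .$$
In particular, $\kappa_{\bar A}\le\kappa$ and $\kappa_I\le\|\bar A^{-1}\|^2$.

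The matrix $\bar A^{-1}\Gamma\bar A^{-\top}$ is the asymptotic covariance of LSTD, so $\mathcal E_L/n$ is our benchmark. For the corresponding local minimax lower bounds, see Li, Lan and Pananjady [2021] and Mou et al. [2021].

## 3 Finite-Time Performance Bounds

The basic unit of our algorithm is a **stage**. It has a learning rate $\lambda\in[1/T,1]$ and positive integer parameters $T$ and $q$. Set
$$p=\frac1{\lambda T},\qquad h=\frac{\lambda}{1024},\qquad H=1024\,\ell T .$$
The stage consumes $2Hq\le n$ samples and uses every $q$-th one. Denote the samples it uses by $(A_k,b_k)$, $0\le k<2H$. Given an estimate $\theta$, it starts from $U_0=V_0=0$ and iterates
$$\begin{aligned}
U_{k+1}&=U_k-h\big(A_k^\top V_k+\lambda A_k^\top A_kU_k+pU_k\big),\\
V_{k+1}&=V_k+h\big(A_k(\theta+U_k)+b_k-\lambda A_kA_k^\top V_k-pV_k\big).
\end{aligned}\tag{2}$$
It returns $\theta^+=\theta+\frac1H\sum_{k=H}^{2H-1}U_k$.

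Let $P_u=Q_u/T+p^2I$ and $P_v=Q_v/T+p^2I$. Both depend on $\lambda$ through $p$. Our Lyapunov function is
$$W_\lambda(e)=\min\big\{\|u\|_{P_u}^2+\|r\|^2:\ e=u+\bar A^{-1}r\big\}.\tag{3}$$

**Lemma 1.** *Suppose $q\ge8\tau\ell$, $T\ge256\kappa$ and $\lambda\chi\le1/8$. Let $e=\theta-\theta^*$ and $e^+=\theta^+-\theta^*$. Conditionally on the history before the stage,*
$$\mathbb E\,W_{\lambda/2}(e^+)\le\Big(1+\frac\kappa T\Big)W_\lambda(e)+\frac vT .\tag{4}$$
*If also $\lambda T\ge16\|\bar A^{-1}\|$, then*
$$\mathbb E\,W_\lambda(e^+)\le\frac12W_\lambda(e)+\frac v{4T}.\tag{5}$$

The proof is in Appendix A. To see where (3) comes from, consider the mean ODE of (2):
$$\dot U=-\bar A^\top V-P_uU/p,\qquad \dot V=\bar A(e+U)-P_vV/p .$$
The coupling is skew-symmetric, so the ODE is stable whatever the spectrum of $\bar A$. Its equilibrium $(U^\circ,V^\circ)$ satisfies
$$e+U^\circ=\bar A^{-1}(pV^\circ)+\lambda\bar A^{-1}Q_vV^\circ.\tag{6}$$
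The first term has a controlled residual. The second is small in the $P_u$-norm, although its residual may be large. The function $W_\lambda$ charges each term in the norm that suits it.

Inequality (5) gives contraction while $\lambda$ is large enough. Inequality (4) then lets us halve $\lambda$ repeatedly at almost no cost. When $\lambda$ reaches $1/T$, the Lyapunov function controls the ordinary residual $\|\bar Ae\|$.

Accordingly, let $T$ and $1/\lambda$ be powers of two. A **run** consists of $J$ stages with learning rate $\lambda$, followed by one stage at each of the rates $\lambda,\lambda/2,\dots,2/T$. The parameters $T$ and $q$ stay fixed.

**Theorem 1.** *Suppose $q\ge8\tau\ell$, $T\ge256\kappa\ell$, $\lambda\chi\le1/8$ and $\lambda T\ge16\|\bar A^{-1}\|$. The output $\theta$ of a run started at $\theta_0$ satisfies, conditionally on the history before the run,*
$$\mathbb E\|\bar A(\theta-\theta^*)\|^2\le3\cdot2^{-J}\|\bar A(\theta_0-\theta^*)\|^2+\frac{4\ell v}{T}.$$
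*The conditions on $\lambda$ hold for the power of two satisfying $1/16<\lambda(1+\chi)\le1/8$.*

*Proof.* Taking $u=0$ in (3) gives $W_\lambda(e)\le\|\bar Ae\|^2$. By (5), the expected Lyapunov function after $J$ stages is at most $2^{-J}\|\bar A(\theta_0-\theta^*)\|^2+v/(2T)$.

At most $\ell$ stages follow, and $(1+\kappa/T)^\ell\le1.01$. Hence (4) gives
$$\mathbb E\,W_{1/T}(\theta-\theta^*)\le1.01\Big(2^{-J}\|\bar A(\theta_0-\theta^*)\|^2+\big(\ell+\tfrac12\big)\frac vT\Big).$$
At learning rate $1/T$ we have $P_u\succeq I$. The minimizing split in (3) therefore satisfies $\|\bar Ae\|^2\le2\|u\|^2+2\|r\|^2\le2W_{1/T}(e)$, which proves the bound.

For the last claim, $\lambda T>16\kappa/(1+\chi)\ge16\|\bar A^{-1}\|$. ∎

## 4 Adaptive Selection of Learning Rates

Theorem 1 requires knowledge of $\chi$, $\kappa$ and $\tau$, and its steady-state term is larger than the benchmark. We therefore ask: *can the data select the parameters, at no first-order cost in accuracy?*

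We use runs only to compute Newton corrections. Given an estimate $g$ of the current residual, a run approximately solves $\bar Ay+g=0$. Because Theorem 1 bounds an ordinary residual, competing parameter choices can be compared on fresh samples. All of this takes a vanishing fraction of the data. The rest is spent on estimating the final $g$.

Let $m=\lfloor n/(4\ell^5)\rfloor$. Let $\mathcal G$ be the set of pairs $(\lambda,T)$ with
$$T\in\{2,4,8,\dots\},\qquad 2048\,\ell T\le m,\qquad \lambda\in\{1,1/2,\dots,2/T\}.$$
Then $|\mathcal G|\le\ell^2$. Each pair uses $q=\lfloor m/(2048\ell T)\rfloor$, so a stage consumes at most $m$ samples. Set $n_j=\ell^3m$ for $j<\ell$, and $n_\ell=n-4\ell^4m$.

> **Algorithm 1: Adaptive Learning Rate Selection**
>
> **Input:** $n$ and $\theta_0$.
>
> For $j=1,\dots,\ell$:
> 1. Skip $m$ samples. Let $g$ be the average of $A(X_k)\theta_{j-1}+b(X_k)$ over the next $n_j$ samples.
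> 2. For each $(\lambda,T)\in\mathcal G$ in turn:
>    - Perform a run from $0$ with $J=\ell$ and with $b(\cdot)$ replaced by the constant $g$. Call its output $y$.
>    - Skip $m$ samples. Compute the score $\|\frac1m\sum_kA(X_k)y+g\|$ over the next $m$ samples.
> 3. Set $\theta_j=\theta_{j-1}+\hat y$, where $\hat y$ is the output with the lowest score.
>
> **Output:** $\hat\theta=\theta_\ell$.

Apart from its batch of $n_j$ samples, a round consumes at most $m+\ell^2(2\ell+2)m\le3\ell^3m$ samples when $\ell\ge3$. So the algorithm uses at most $n$ samples, and $n_\ell\ge(1-1/\ell)n$. All sampling times are deterministic.

Only the best candidate so far has to be stored. The algorithm therefore keeps $O(d)$ numbers and performs $O(1)$ matrix-vector products per sample.

**Lemma 2.** *Suppose $m\ge2^{23}\tau\kappa\ell^3$. In any round, let $y^*=-\bar A^{-1}g$. Conditionally on the history at the end of step 1,*
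$$\mathbb E\|\bar A(\hat y-y^*)\|^2\le\frac{C\tau\ell^3}{m}\|y^*\|_{Q_u}^2 .$$

The proof is in Appendix B. We can now state the main theorem. For a random vector $Y$, write $|Y|_L=(\mathbb E\|LY\|^2)^{1/2}$.

**Theorem 2.** *There are absolute constants $C_0$ and $C$ with the following property. Let Assumptions 1–3 hold, let $L$ be invertible, and suppose*
$$n\ge4C_0\,\tau(\kappa+\kappa_L)\,\ell^{10}.$$
*Put $\delta=(C_0\tau\kappa_L\ell^{10}/n)^{1/2}\le1/2$. Then Algorithm 1 satisfies*
$$|\hat\theta-\theta^*|_L\le\Big(1+\frac1\ell+\delta\Big)\sqrt{\frac{\mathcal E_L}n}+\frac{C\tau\ell F_L}n+\delta^\ell\|L(\theta_0-\theta^*)\|.\tag{7}$$
*Moreover, if $\bar\xi_\ell$ is the average of $\xi(X_k)$ over the last batch of $n_\ell$ samples, then*
$$|\hat\theta-\theta^*+\bar A^{-1}\bar\xi_\ell|_L\le\delta\sqrt{\frac{\mathcal E_L}n}+\frac{C\tau\ell F_L}n+\delta^\ell\|L(\theta_0-\theta^*)\|.\tag{8}$$
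*For i.i.d. samples, the terms containing $F_L$ can be omitted.*

The algorithm does not depend on $L$, so one output satisfies these bounds for all admissible $L$. The factor $\delta^\ell$ is at most $1/n$ and decays faster than any power of $n$. By (8), $\hat\theta$ has the same first-order expansion as LSTD.

*Proof.* For large $C_0$ we have $\ell\ge3$, $m\ge n/(8\ell^5)$, and the hypothesis of Lemma 2. Let $e_j=\theta_j-\theta^*$. Let $\hat A_j$ and $\bar\xi_j$ be the averages of $A(X_k)$ and $\xi(X_k)$ over the batch in step 1 of round $j$. With $\eta_j=\bar A^{-1}(\hat A_j-\bar A)e_{j-1}$,
$$y^*=-e_{j-1}-\eta_j-\bar A^{-1}\bar\xi_j,\qquad e_j+\bar A^{-1}\bar\xi_j=(\hat y-y^*)-\eta_j .$$

Lemma 2, the variance bound in Lemma 6(a) of Appendix B, and the definition of $\kappa_L$ give
$$|\hat y-y^*|_L\le\epsilon|y^*|_L,\qquad|\eta_j|_L\le\epsilon|e_{j-1}|_L,\qquad\text{where }\epsilon^2=\frac{C\tau\kappa_L\ell^3}m .$$
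Choose $C_0$ large enough that $\epsilon\le\delta/(40\ell)$, and let $a=\max_j|\bar A^{-1}\bar\xi_j|_L$. Since $|y^*|_L\le(1+\epsilon)|e_{j-1}|_L+a$,
$$|e_j+\bar A^{-1}\bar\xi_j|_L\le3\epsilon|e_{j-1}|_L+\epsilon a .\tag{9}$$
In particular, $|e_j|_L\le3\epsilon|e_{j-1}|_L+2a$. Since $3\epsilon\le1/2$, it follows that $|e_{\ell-1}|_L\le(3\epsilon)^{\ell-1}\|Le_0\|+4a$. Using (9) once more,
$$|e_\ell+\bar A^{-1}\bar\xi_\ell|_L\le\delta^\ell\|Le_0\|+13\epsilon a .$$

By Lemma 6(c),
$$|\bar A^{-1}\bar\xi_j|_L\le\sqrt{\mathcal E_L/n_j}+C\tau F_L/n_j,\tag{10}$$
where the last term is absent for i.i.d. samples. Every $n_j$ is at least $n/(8\ell^2)$, and $13\sqrt8<40$. This proves (8). To obtain (7), add (10) for $j=\ell$ and use $(1-1/\ell)^{-1/2}\le1+1/\ell$. ∎

## 5 Policy Evaluation and Lower Bounds

### 5.1 On-Policy and Off-Policy Evaluation

Let $X_k$ be a transition generated by the behavior policy. It determines a reward $r$, a feature vector $\phi$, and a next feature vector $\phi'$ under the target policy. Assume $|r|,\|\phi\|,\|\phi'\|\le1$. For a discount factor $\zeta\in[0,1)$, the TD fixed point corresponds to
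$$A=\tfrac12\phi(\zeta\phi'-\phi)^\top,\qquad b=\tfrac12r\phi .$$
Suppose $\Sigma=\mathbb E_\pi\phi\phi^\top\succeq\mu I$ with $\mu>0$, and $\mathbb E_\pi\phi'\phi'^\top\preceq c\Sigma$ with $c\ge1$. Let $s$ be the smallest singular value of
$$G=I-\zeta\,\Sigma^{-1/2}\,\mathbb E_\pi[\phi\phi'^\top]\,\Sigma^{-1/2}.$$

**Corollary 1.** *If $s>0$, then (7) and (8) hold in the value-function norm, $L=\Sigma^{1/2}$, whenever*
$$n\ge\frac{80\,C_0\,\tau c\,\ell^{10}}{s^2\mu}.$$
*On-policy, one can take $c=1$, and $s\ge1-\zeta$.*

*Proof.* We have $\bar A^{-1}=-2\Sigma^{-1/2}G^{-1}\Sigma^{-1/2}$, $Q_u\preceq c\Sigma$ and $Q_v\preceq\Sigma$. So $\kappa_L$ and the first two terms of $\kappa$ are each at most $4c/(s^2\mu)$. Also $\|\bar A^{-1}\|\le2/(s\mu)$ and $\chi\le2\sqrt c/s$.

By Cauchy–Schwarz, $\|I-G\|\le\zeta\sqrt c$. Hence $s\le2\sqrt c$ and $1+\chi\le4\sqrt c/s$. Altogether, $\kappa+\kappa_L\le20c/(s^2\mu)$. On-policy, stationarity gives $c=1$, and then $\|I-G\|\le\zeta$. ∎

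For i.i.d. samples,
$$\mathcal E_L\le\frac{4\,\mathbb E_\pi\|\xi\|^2}{s^2\mu}\le\frac{6c(1+\|\theta^*\|_\Sigma^2)}{s^2\mu}.$$
Starting from zero, root-mean-square error $\varepsilon\le1$ is therefore reached with
$$\tilde O\Big(\frac{c\,(1+\|\theta^*\|_\Sigma^2)}{s^2\mu\,\varepsilon^2}\Big)$$
samples. Importance ratios $\rho\le\rho_{\max}$ are covered by multiplying $\phi,\phi',r$ by $\sqrt{\rho/\rho_{\max}}$, which costs one factor of $\rho_{\max}$.

For comparison, take $\Sigma=\mu I$. The high-probability bound of G. Li et al. [2023] for tuned TDC then has the factor $\rho_{\max}^7s^{-8}\mu^{-5}$. Our mean-square bound has $\rho_{\max}\,c\,s^{-2}\mu^{-1}$ in its place, and one can always take $c\le1/\mu$.

### 5.2 Lower Bounds

When $\xi\equiv0$, Theorem 2 reduces the initial error by a factor of at least $n$ after the burn-in. No estimator can guarantee this substantially sooner, whatever its memory.

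**Proposition 1.** *For all integers $\tau,k\ge2$, there are two scalar problems satisfying Assumptions 1–3 with $\kappa=4k$, $\kappa_L=k$, $\xi\equiv0$ and $\theta^*=\pm1$, with the following property. If $n\le\tau\kappa/16$, every estimator has mean-square error at least $1/2$ on one of them.*

*Proof.* Take states $\{0,1\}$, $\pi(1)=1/k$ and $X_0=0$. At each step, the state is redrawn from $\pi$ with probability $2/\tau$ and is otherwise unchanged. Assumption 1 holds because $(1-2/\tau)^\tau<1/4$.

Let $A(x)=-x$ and $b(x)=\pm x$. Then $Q_u=Q_v=-\bar A=1/k$, which gives the stated parameters. With probability at least $1-2n/(\tau k)\ge1/2$, all observations are zero. On this event the estimate does not depend on the sign, so its squared error averaged over the two signs is at least one. ∎

The next example makes the familiar squaring of the condition number in gradient TD uniform over schedules. It covers every rule for adapting the learning rates or their ratio within the two time-scale regime.

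**Proposition 2.** *Consider the one-state problem with $\phi=\phi'=1$, $r=0$ and $s=1-\zeta\le1/6$, for which $\kappa=3+2/s$ and $\theta^*=0$. Run GTD, GTD2 or TDC from weight $U_0=1$ and auxiliary weight $V_0=0$, with arbitrary slow and fast learning rates $0\le\alpha_k\le\beta_k\le1$. Then $U_n\ge1/2$ for all $n\le\kappa^2/40$.*

*Proof.* All three algorithms use $V_{k+1}=V_k-\beta_kZ_k$, where $Z_k=V_k+sU_k$. The increment $U_{k+1}-U_k$ equals $\alpha_k(-s^2U_k+sZ_k)$ for GTD and GTD2, and $\alpha_k(-s^2U_k-\zeta Z_k)$ for TDC.

Let $S=\sum_{k<n}|U_{k+1}-U_k|$. From $Z_{k+1}=(1-\beta_k)Z_k+s(U_{k+1}-U_k)$ and $Z_0=s$, we get $\sum_{k<n}\beta_k|Z_k|\le s(1+S)$. Since $|U_k|\le1+S$ for $k\le n$,
$$S\le(ns^2+s)(1+S).$$
We have $\kappa\le5/(2s)$, so $ns^2+s\le1/3$. Hence $S\le1/2$. ∎

## 6 Conclusion

A linear-memory algorithm can match the first-order risk of LSTD on Markovian data, on-policy or off-policy, with no stability assumption and no tuned learning rate. Its burn-in is optimal in $\tau$ and $\kappa$ up to logarithms. This optimality is in the worst case over problems with given $\tau$ and $\kappa$; we do not claim it for each problem separately.

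The algorithm uses the horizon $n$, a bound on $\|A(x)\|$, and products with $A(X_k)^\top$. Its constants and the factor $\ell^{10}$ have not been optimized, and they are too large for practical use as stated.

## Appendix A: Proof of Lemma 1

We condition throughout on the history before the stage, so $e$ is fixed. Let $z_k=(U_k,V_k)$ and
$$M_k=\begin{pmatrix}0&A_k^\top\\-A_k&0\end{pmatrix},\qquad D_k=\lambda M_k^\top M_k+pI,\qquad B_k=M_k+D_k,\qquad f_k=\begin{pmatrix}0\\-A_k\theta-b_k\end{pmatrix}.$$
Then (2) reads $z_{k+1}=z_k-h(B_kz_k+f_k)$.

Put $Q=\operatorname{diag}(Q_u,Q_v)$ and $P=\operatorname{diag}(P_u,P_v)$. Under $\pi$, the mean of $M_k^\top M_k$ is $Q$, and the mean of $D_k$ is $D=P/p$. Note that $1/T\le p\le1$. Three preliminary lemmas are needed.

**Lemma 3.** *For every $z$, we have $\langle z,B_kz\rangle=\|z\|_{D_k}^2$ and $\|B_kz\|^2\le(3/\lambda)\|z\|_{D_k}^2$. For every stage and every sample path,*
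$$\max_{k\le2H}\|z_k\|\le2\ell T(\|e\|+\xi_{\max}).$$

*Proof.* The matrix $M_k$ is skew-symmetric and commutes with $D_k$. This gives the first identity. Since $\|D_k\|\le2$, it also gives
$$\|B_kz\|^2=\|M_kz\|^2+\|D_kz\|^2\le(1/\lambda+2)\|z\|_{D_k}^2\le(3/\lambda)\|z\|_{D_k}^2 .$$
As $3h/\lambda\le2$, it follows that $\|I-hB_k\|\le1$. Finally, $\|f_k\|\le\|e\|+\xi_{\max}$ and $2Hh\le2\ell T$. ∎

Let $z^\circ=(U^\circ,V^\circ)$ be the equilibrium of the mean ODE. It exists and is unique because the mean of $B_k$ has symmetric part $D\succeq pI$. For the same reason, $\|z^\circ\|\le\|\bar Ae\|/p$.

Let $(u,r)$ attain the minimum in (3), and write
$$W=W_\lambda(e),\qquad\Psi=\|U^\circ\|_{P_u}^2+\|U^\circ+u\|_{P_u}^2+\|V^\circ\|_{Q_v}^2/T .$$

**Lemma 4.** $\|pV^\circ\|^2+\Psi\le W$. *In particular, $\|z^\circ\|_P^2\le W$.*

*Proof.* Since $\bar Ae=\bar Au+r$, the equilibrium equations are
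$$p\bar A^\top V^\circ=-P_uU^\circ,\qquad p\bar A(U^\circ+u)+pr=P_vV^\circ .$$
Take the inner product of the second equation with $V^\circ$ and substitute the first:
$$\|V^\circ\|_{P_v}^2+\langle U^\circ,P_u(U^\circ+u)\rangle=\langle pV^\circ,r\rangle\le\tfrac12\|V^\circ\|_{P_v}^2+\tfrac12\|r\|^2 .$$
The inner product on the left equals $\frac12(\|U^\circ\|_{P_u}^2+\|U^\circ+u\|_{P_u}^2-\|u\|_{P_u}^2)$. Rearranging and using $\|V^\circ\|_{P_v}^2=\|pV^\circ\|^2+\|V^\circ\|_{Q_v}^2/T$ proves the claim. ∎

**Lemma 5.** *Let $\bar\Delta=\frac1H\sum_{k=H}^{2H-1}z_k-z^\circ$. If $q\ge8\tau\ell$ and $T\ge\kappa$, then*
$$\mathbb E\|\bar\Delta\|_P^2\le\frac1{16}\Big(\Psi+\frac{\kappa W+v}T\Big).$$

*Proof.* First suppose that the samples used are i.i.d. with law $\pi$. Let $\Delta_k=z_k-z^\circ$. The vector $B_kz^\circ+f_k$ has mean zero; denote its mean squared norm by $\omega$. By Lemma 3,
$$\begin{aligned}
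\mathbb E\|\Delta_{k+1}\|^2&\le\mathbb E\|\Delta_k\|^2-(2h-6h^2/\lambda)\,\mathbb E\|\Delta_k\|_D^2+2h^2\omega\\
&\le\mathbb E\|\Delta_k\|^2-h\,\mathbb E\|\Delta_k\|_D^2+2h^2\omega .
\end{aligned}\tag{11}$$
Since $D\succeq pI$ and $hpH=\ell$, this implies $\mathbb E\|\Delta_H\|^2\le e^{-\ell}\|z^\circ\|^2+2h\omega/p$. Now sum (11) over $H\le k<2H$ and apply Jensen's inequality:
$$\mathbb E\|\bar\Delta\|_P^2\le\frac p{hH}\mathbb E\|\Delta_H\|^2+2hp\,\omega\le\frac{\|z^\circ\|_P^2}n+\frac{\omega}{256T}.\tag{12}$$

Subtracting the constant $pz^\circ$ from a centered vector cannot decrease its second moment. Thus
$$\omega\le\mathbb E\|(M_k+\lambda M_k^\top M_k)z^\circ+f_k\|^2\le4\big(\|z^\circ\|_Q^2+\|e\|_{Q_u}^2+v\big).$$
Writing $e=(U^\circ+u)-U^\circ+\bar A^{-1}r$ and using (1),
$$\|e\|_{Q_u}^2/T\le3\big(\|U^\circ+u\|_{P_u}^2+\|U^\circ\|_{P_u}^2+\kappa W/T\big).$$
Substituting into (12), we obtain in the i.i.d. case
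$$\mathbb E\|\bar\Delta\|_P^2\le\frac Wn+\frac\Psi{16}+\frac{3\kappa W+v}{64T}.\tag{13}$$

For the Markov chain, the conditional law of each sample used, given the earlier ones, is within $n^{-8}$ of $\pi$ in total variation. So their joint law is within $n^{-7}$ of the product law.

To use this, we bound $\|\bar\Delta\|_P^2$ on every path. By Lemma 3 and $n\ge2048\ell T$,
$$\|\bar\Delta\|\le3\ell T(\|e\|+\xi_{\max})\le\tfrac n8(\|e\|+\xi_{\max}).$$
Also $\|P\|\le2$, $\xi_{\max}^2\le n^2v$, and $\|e\|^2\le(p^{-2}+\kappa^2)W\le n^2W$. Therefore $\|\bar\Delta\|_P^2\le n^4(W+v)$.

Passing to the chain thus adds at most $n^{-3}(W+v)$ to (13). The lemma follows because $n^{-1}+n^{-3}\le1/(64T)$ and $\kappa\ge1$. ∎

*Proof of Lemma 1.* Let $\bar\Delta_u$ be the first block of $\bar\Delta$, and let $a=\lambda\bar A^{-1}Q_vV^\circ$. By (6),
$$e^+=\bar A^{-1}(pV^\circ)+a+\bar\Delta_u .$$
Since $\lambda p=1/T$,
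$$\|a\|_{P_u}^2\le\Big(\lambda^2\chi^2+\frac\kappa T\Big)\frac{\|V^\circ\|_{Q_v}^2}T\le\frac\Psi{32}.$$

Halving $\lambda$ multiplies $P_u$ by at most four. Use the split with residual part $pV^\circ$ in the definition of $W_{\lambda/2}$. Lemma 5 gives
$$\mathbb E\,W_{\lambda/2}(e^+)\le\|pV^\circ\|^2+8\|a\|_{P_u}^2+8\,\mathbb E\|\bar\Delta\|_P^2\le\|pV^\circ\|^2+\frac34\Psi+\frac{\kappa W+v}{2T}.$$
Together with Lemma 4, this proves (4).

If $\lambda T\ge16\|\bar A^{-1}\|$, then
$$\|\bar A^{-1}pV^\circ\|_{P_u}^2\le\big(\kappa/T+p^2\|\bar A^{-1}\|^2\big)\|pV^\circ\|^2\le\|pV^\circ\|^2/128 .$$
Using the split with residual part zero, and Lemmas 4 and 5 again,
$$\mathbb E\,W_\lambda(e^+)\le3\Big(\frac{\|pV^\circ\|^2}{128}+\frac\Psi{32}+\frac\Psi{16}+\frac{\kappa W+v}{16T}\Big)\le\frac W2+\frac v{4T}.$$
This is (5). ∎

## Appendix B: Proof of Lemma 2

We first collect three estimates for averages along the chain.

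**Lemma 6.** *Suppose $\kappa\le n$. Let $e$ be determined by the history up to time $t$. Let $\hat A$ and $\bar\xi$ be the averages of $A(X_i)$ and $\xi(X_i)$ over $k\le n$ consecutive indices, all at least $t+8\tau\ell$.*

*(a) Conditionally on the history, $\mathbb E\|(\hat A-\bar A)e\|^2\le15\tau\|e\|_{Q_u}^2/k$.*

*(b) Conditionally on the history, $\Pr\big(\|\hat Ae\|<\frac12\|\bar Ae\|\big)\le\exp\big(-k/(1024\tau\kappa\ell)\big)$.*

*(c) $\mathbb E\|L\bar A^{-1}\bar\xi\|^2\le\mathcal E_L/k+C\tau^2F_L^2/k^2$. For i.i.d. samples the left side equals $\mathcal E_L/k$.*

*Proof.* (a) Let $f(x)=(A(x)-\bar A)e$, so $\mathbb E_\pi\|f\|^2\le\|e\|_{Q_u}^2$. Cauchy–Schwarz for the measure $|\mathcal P^j(x,\cdot)-\pi|$ gives
$$\|\mathcal P^jf(x)\|^2\le2d_j\big(\mathcal P^j\|f\|^2(x)+\mathbb E_\pi\|f\|^2\big).$$
Hence $\mathbb E_\pi\|\mathcal P^jf\|^2\le4d_j\mathbb E_\pi\|f\|^2$. For a stationary window, the second moment of the average is therefore at most
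$$\frac4k\sum_{j\ge0}\sqrt{d_j}\;\|e\|_{Q_u}^2\le\frac{14\tau}k\|e\|_{Q_u}^2 .$$
The conditional law of the actual window is within $n^{-8}$ of the stationary one. By (1), this adds at most $4n^{-8}\|e\|^2\le\|e\|_{Q_u}^2/k$.

(b) Assume $e\ne0$, and let $Y_i=\langle\bar Ae,A(X_i)e\rangle/\|\bar Ae\|^2$. By (1), $|Y_i|\le\kappa$. Under $\pi$, its mean is one and its second moment is at most $\kappa$.

Let $q_0=8\tau\ell$. Given the history up to time $i-q_0$, the mean of $Y_i$ is at least $3/4$ and its second moment is at most $2\kappa$. Put $\vartheta=1/(16\kappa)$. Since $\exp(-z)\le1-z+z^2$ for $|z|\le1$, the conditional mean of $\exp(-\vartheta Y_i)$ is at most $\exp(-5\vartheta/8)$.

Iterate this bound within each residue class modulo $q_0$, and combine the classes by Hölder's inequality:
$$\mathbb E\exp\Big(-\frac\vartheta{q_0}\sum_iY_i\Big)\le\exp\Big(-\frac{5\vartheta k}{8q_0}\Big).$$
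The event in (b) implies $\sum_iY_i<k/2$. By Markov's inequality, its probability is at most $\exp(-\vartheta k/(8q_0))$.

(c) Now let $f=L\bar A^{-1}\xi$ and $\psi_j=\langle f,\mathcal P^jf\rangle$, so that $|\psi_j|\le2F_L^2d_j$. The quantity $\mathbb E\langle f(X_i),f(X_{i+j})\rangle=\mathbb E\psi_j(X_i)$ differs from $\mathbb E_\pi\psi_j$ by at most $4F_L^2d_id_j$.

For the stationary chain, the second moment of the sum over the window is
$$k\,\mathcal E_L-2\sum_{j\ge1}\min(j,k)\,\mathbb E_\pi\psi_j .$$
The bound follows from $\sum_jd_j\le2\tau$ and $\sum_jjd_j\le4\tau^2$. For i.i.d. samples, all cross terms vanish. ∎

*Proof of Lemma 2.* Condition on the history at the end of step 1, and put $w=\|y^*\|_{Q_u}$. By (1), $\|g\|\le w$ and $\|y^*\|\le\kappa w$.

The runs solve a system with solution $y^*$ and noise $(A(x)-\bar A)y^*$. For this system, $\xi_{\max}\le2\kappa w$. Since $\kappa\le n/2$, we also have $v\le2w^2$.

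Index the candidates by $i$. Let $y_i$ be the output of run $i$, and let $\hat A_i$ be the average matrix on its test window. Define
$$e_i=y_i-y^*,\qquad\nu_i=(\hat A_i-\bar A)y^* .$$
The score of candidate $i$ is $\|\hat A_ie_i+\nu_i\|$.

*One candidate is accurate.* Let $T$ be the largest power of two not exceeding $m/(2^{14}\tau\ell^2)$. Then $q\ge8\tau\ell$ and $T\ge m/(2^{15}\tau\ell^2)\ge256\kappa\ell$. Choose $\lambda$ as in the last sentence of Theorem 1. This pair belongs to $\mathcal G$; call it candidate $0$. Theorem 1 gives
$$\mathbb E\|\bar Ae_0\|^2\le\frac{3w^2}n+\frac{8\ell w^2}T\le\frac{C\tau\ell^3w^2}m .$$
By Lemma 6(a) and (1),
$$\mathbb E\|\hat A_0e_0\|^2\le2\Big(1+\frac{15\tau\kappa}m\Big)\mathbb E\|\bar Ae_0\|^2\le\frac{C\tau\ell^3w^2}m,\qquad\mathbb E\max_i\|\nu_i\|^2\le\frac{15\tau\ell^2w^2}m.\tag{14}$$

*The selected candidate is accurate on a likely event.* Let $E$ be the event that $\|\hat A_ie_i\|\ge\frac12\|\bar Ae_i\|$ for all $i$. The selected index $\hat\imath$ has a score no larger than that of candidate $0$. So, on $E$,
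$$\|\bar Ae_{\hat\imath}\|\le2\|\hat A_{\hat\imath}e_{\hat\imath}+\nu_{\hat\imath}\|+2\|\nu_{\hat\imath}\|\le2\|\hat A_0e_0\|+4\max_i\|\nu_i\| .$$
By (14), $\mathbb E[\|\bar Ae_{\hat\imath}\|^2\mathbf 1_E]\le C\tau\ell^3w^2/m$.

*The complement is negligible.* Lemma 6(b) and a union bound give $\Pr(E^c)\le\ell^2\exp(-2^{13}\ell^2)$.

By Lemma 3, any stage, however badly tuned, multiplies $\|e\|+\xi_{\max}$ by at most $1+2\ell T\le n$. A run has at most $2\ell$ stages, and initially this quantity is at most $3\kappa w\le3nw$. Hence, on every sample path and for every $i$,
$$\|\bar Ae_i\|^2\le9n^{4\ell+2}w^2\le9\cdot2^{6\ell^2}w^2 .$$
It follows that $\mathbb E[\|\bar Ae_{\hat\imath}\|^2\mathbf 1_{E^c}]\le w^2/n$. Adding the two contributions proves the lemma. ∎
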